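\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\mainmatter

\title{A Short Proof of the Complete Solutions to Noiseless Latent
Low Rank Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Complete Solutions to LatLRR}
\institute{}
\maketitle

\begin{abstract}
Nuclear norm is the usual convex substitute for rank, but the two
objectives need not have the same minimizers. Zhang, Lin and Zhang
showed this for noiseless latent low rank representation (LatLRR) by
determining both solution sets completely. We give a short,
self-contained proof of their two theorems, for every data matrix.
The constraint of LatLRR splits an identity matrix into two summands.
Counting dimensions in this splitting solves the rank problem, and
taking its trace solves the nuclear norm problem. Besides elementary
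linear algebra, we use only the singular value decomposition and the
Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

Many models for high dimensional data ask for a matrix of least rank
under linear constraints. In practice one minimizes the nuclear norm
instead~\cite{Fazel}, so it matters whether the matrix thus obtained
really has the least rank. Zhang, Lin and Zhang~\cite{ZLZ} named this
question the \emph{replacement validity problem}. They answered it in
the negative for noiseless latent low rank representation
(LatLRR)~\cite{LiuYan}, by finding all the minimizers under each of
the two objectives. Their theorems were later used to connect robust
LatLRR with robust principal component analysis~\cite{ZLZG}.

The proof in~\cite{ZLZ}, which is the only earlier one that we know
of, passes through four lemmas and eight auxiliary propositions. For
rank, it solves two one-variable problems, reduces LatLRR to them,
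proves a rank inequality for commuting matrices, and then changes the
parameters of the solutions. For nuclear norm, it eliminates one
variable by a theorem of Liu et al.~\cite{LiuPAMI}, finds the minimum
from the sub-differential of the norm, locates the minimizers by a
quoted block matrix inequality, and finishes with a trace inequality
proved by induction.

We show that the reductions can be skipped. If both variables are
kept, each lower bound follows directly from the constraint, and its
equality case already describes the whole solution set. The devices
that we use are classical, and Remarks~\ref{rem:rank}
and~\ref{rem:nuclear} say where they come from. Our contributions are
the following two simplifications.
\begin{enumerate}
\item For rank, a single factorization of the identity matrix yields
the minimum, the idempotency condition, and the form of both
variables. No auxiliary optimization problem is solved.
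\item For nuclear norm, a single trace computation yields the minimum
and the form of both variables. The elimination theorem, the
sub-differential, the block matrix inequality and the induction are
all unnecessary.
\end{enumerate}
None of our proofs relies on a result from the references.

\section{Latent Low Rank Representation}

We fix our notations and then recall the models.

\subsection{Summary of Main Notations}

All matrices are real. The data matrix $X\in\mathbb{R}^{m\times n}$
has rank $r$, and
\[
X=U\Sigma V^T,\qquad U^TU=V^TV=I_r,\qquad
\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r),
\]
with $\sigma_1\ge\dots\ge\sigma_r>0$, is its skinny singular value
decomposition (SVD). We write $\|Y\|_*$ for the sum of the singular
values of $Y$, $[Y]_{ij}$ for an entry of $Y$, and $\|a\|$ for the
Euclidean length of a vector $a$. The notation $Y\succeq0$ means that
$Y$ is symmetric and positive semi-definite. In that case the singular
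values of $Y$ are its eigenvalues, so $\|Y\|_*=\tr(Y)$. A \emph{full
rank decomposition} of $Y$ is a product $Y=AB$ in which $A$ has
$\rank(Y)$ columns. We allow matrices with no rows or no columns, so
that rank zero needs no separate treatment.

\subsection{Low Rank Subspace Clustering Models}

Low rank representation (LRR)~\cite{LiuPAMI} minimizes $\rank(Z)$, or
its surrogate $\|Z\|_*$, subject to $X=XZ$. Wei and Lin~\cite{WeiLin}
proved that $VV^T$ is the only solution of the surrogate problem, and
Yu and Schuurmans~\cite{YuSch} showed that it is optimal for every
unitarily invariant norm. To cope with a shortage of samples, Liu and
Yan~\cite{LiuYan} introduced a second variable, which acts on $X$ from
the left. Following~\cite{ZLZ}, we call
\begin{equation}\label{eq:original}
\min_{Z,L}\ \rank(Z)+\rank(L),\quad\text{s.t.}\quad X=XZ+LX
\end{equation}
the \emph{original LatLRR}, and
\begin{equation}\label{eq:heuristic}
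\min_{Z,L}\ \|Z\|_*+\|L\|_*,\quad\text{s.t.}\quad X=XZ+LX
\end{equation}
the \emph{heuristic LatLRR}. Here $Z\in\mathbb{R}^{n\times n}$ and
$L\in\mathbb{R}^{m\times m}$.

\section{Analysis on LatLRR}

The next three statements are the main results of~\cite{ZLZ}, with the
same numbering.

\begin{theorem}\label{thm:rank}
The minimum of problem \eqref{eq:original} is $r$. A pair $(Z,L)$ is a
solution if and only if
\begin{equation}\label{eq:ranksol}
Z=(V+S_1)WV^T,\qquad L=U\Sigma(I-W)(\Sigma^{-1}U^T+S_2)
\end{equation}
for some $W\in\mathbb{R}^{r\times r}$ with $W^2=W$ and some
$S_1\in\mathbb{R}^{n\times r}$, $S_2\in\mathbb{R}^{r\times m}$ such
that
\begin{enumerate}
\item $V^TS_1=0$ and $S_2U=0$;
\item $\rank(S_1)\le\rank(W)$ and $\rank(S_2)\le\rank(I-W)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nuclear}
The minimum of problem \eqref{eq:heuristic} is $r$. A pair $(Z,L)$ is
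a solution if and only if
\begin{equation}\label{eq:nucsol}
Z=VWV^T,\qquad L=U(I-W)U^T
\end{equation}
for some $W\in\mathbb{R}^{r\times r}$ such that
\begin{enumerate}
\item $W$ is block diagonal with $[W]_{ij}=0$ whenever
$\sigma_i\ne\sigma_j$, i.e., $\Sigma W=W\Sigma$;
\item $W\succeq0$ and $I-W\succeq0$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:validity}
If $W^2\ne W$ in Theorem~\ref{thm:nuclear}, then $VWV^T$ is not the
first component of any solution of problem \eqref{eq:original}.
\end{proposition}

Both theorems will be read off from one identity. Given \emph{any}
feasible pair $(Z,L)$, multiply $X=XZ+LX$ by $\Sigma^{-1}U^T$ on the
left and by $V$ on the right. The result is
\begin{equation}\label{eq:key}
I_r=W+\Sigma^{-1}M\Sigma,\qquad\text{where}\quad
W=V^TZV,\quad M=U^TLU.
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
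A pair of the stated form is feasible, because condition~1 gives
$XZ=U\Sigma WV^T$ and $LX=U\Sigma(I-W)V^T$. Its objective value is at
most $\rank(W)+\rank(I-W)$, which is at most $r$ since $W(I-W)=0$.

Now let $(Z,L)$ be any feasible pair, with full rank decompositions
$Z=AB$ and $L=CD$. Then \eqref{eq:key} reads
\begin{equation}\label{eq:factor}
I_r=\begin{bmatrix}V^TA&\ \ \Sigma^{-1}U^TC\end{bmatrix}
\begin{bmatrix}BV\\ DU\Sigma\end{bmatrix}.
\end{equation}
The inner dimension of this product is $\rank(Z)+\rank(L)$, and it
cannot be less than $r$. So the minimum is $r$, and all the stated
pairs are solutions.

Conversely, let $(Z,L)$ be a solution, with $W$ and $M$ as in
\eqref{eq:key}. The two factors in \eqref{eq:factor} are now square,
so their product in the opposite order is also the identity. Its
diagonal blocks give $BVV^TA=I$ and $DUU^TC=I$, whence
\[
Z=ZVV^TZ,\qquad L=LUU^TL.
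\]
By the constraint, $V^TZ=\Sigma^{-1}U^T(I-L)X$ and
$LU=X(I-Z)V\Sigma^{-1}$. As $XVV^T=X=UU^TX$, it follows that
$V^TZ=V^TZVV^T=WV^T$ and $LU=UU^TLU=UM$. Therefore
\begin{equation}\label{eq:shape}
Z=(ZV)WV^T,\qquad L=UM(U^TL).
\end{equation}
The first equation gives $W=V^TZV=W^2$, and so
$M=\Sigma(I-W)\Sigma^{-1}$ is idempotent too. Put
\[
S_1=(I-VV^T)ZV,\qquad S_2=\Sigma^{-1}U^TL(I-UU^T).
\]
Condition~1 is immediate. Condition~2 holds because, by
\eqref{eq:shape},
\[
\begin{aligned}
\rank(S_1)&\le\rank(Z)\le\rank(W),\\
\rank(S_2)&\le\rank(L)\le\rank(M)=\rank(I-W).
\end{aligned}
\]
Finally, substituting $ZV=VW+S_1$ and $U^TL=MU^T+\Sigma S_2$ into
\eqref{eq:shape} yields \eqref{eq:ranksol}. \qed
\end{proof}

\begin{remark}\label{rem:rank}
Stacking full rank decompositions and exchanging the two square
factors is a textbook proof of the matrix form of Cochran's
theorem~\cite{Cochran}; see~\cite{AndersonStyan} for an account of
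that theorem. We apply it to decompositions of $Z$ and $L$ themselves,
rather than of the two $r\times r$ summands in \eqref{eq:key}. This is
why it gives the form of the solutions along with $W^2=W$. The
observation that $XZ=XZVV^T$ also appears in~\cite{ZLZ}. Note that the
first paragraph of the proof does not use condition~2, so deleting
that condition leaves the set of pairs unchanged.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:nuclear}}

We need one elementary inequality, together with its equality case.

\begin{lemma}\label{lem:trace}
Let $Q^TQ=I$, let $Y$ be square, and put $N=Q^TYQ$. Then
$\tr(N)\le\|Y\|_*$. If equality holds, then $N\succeq0$ and
$Y=QNQ^T$.
\end{lemma}

\begin{proof}
Write the SVD of $Y$ as $\sum_is_ia_ib_i^T$, with $s_i>0$ and unit
vectors $a_i,b_i$. Since $Q^T$ does not increase lengths, the
Cauchy--Schwarz inequality gives
\[
\tr(N)=\sum_is_i\langle Q^Ta_i,Q^Tb_i\rangle\le\sum_is_i=\|Y\|_*.
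\]
Equality forces $Q^Ta_i$ and $Q^Tb_i$ to be the same unit vector
$c_i$, for every $i$. Then $\|a_i-Qc_i\|^2=2-2\langle
Q^Ta_i,c_i\rangle=0$, so $a_i=Qc_i$, and likewise $b_i=Qc_i$. Hence
$N=\sum_is_ic_ic_i^T\succeq0$ and $Y=QNQ^T$. \qed
\end{proof}

We turn to the theorem itself.

\begin{proof}
A pair of the stated form is feasible, because
\[
XZ+LX=U\bigl(\Sigma W+(I-W)\Sigma\bigr)V^T=X.
\]
Both of its matrices are positive semi-definite, so its objective
value is $\tr(W)+\tr(I-W)=r$. For any feasible pair,
Lemma~\ref{lem:trace} and the trace of \eqref{eq:key} give
\begin{equation}\label{eq:trace}
\|Z\|_*+\|L\|_*\ge\tr(W)+\tr(M)=r.
\end{equation}
So the minimum is $r$, and all the stated pairs are solutions.

Conversely, a solution attains equality in \eqref{eq:trace}. By the
lemma,
\[
Z=VWV^T,\qquad L=UMU^T,\qquad W\succeq0,\qquad M\succeq0.
\]
In particular, $W$ and $M$ are symmetric. Write \eqref{eq:key} as
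$\Sigma=\Sigma W+M\Sigma$ and add this equation to its transpose. We
get $\Sigma E+E\Sigma=0$ for $E=W+M-I$, that is,
$(\sigma_i+\sigma_j)[E]_{ij}=0$ for all $i,j$. Thus $M=I-W$, which
gives \eqref{eq:nucsol} and condition~2. The equation
$\Sigma=\Sigma W+M\Sigma$ now becomes $\Sigma W=W\Sigma$, which is
condition~1. \qed
\end{proof}

\begin{remark}\label{rem:nuclear}
The inequality in Lemma~\ref{lem:trace} is an instance of the standard
duality between the nuclear and operator norms. The case $Q=I$ is
Lemma~4 of~\cite{ZLZ}, where it is also combined with the invariance
of trace under similarity. There this step comes last, after $L$ has
been eliminated and after the minimum and the form $Z=VWV^T$ have been
found by other means. Keeping $Q$ in the equality case makes those
three steps unnecessary. For LRR, Liu, Lin, De la Torre and
Su~\cite[Sect.~III-A]{FRR} already used the bound
$\|Z\|_*\ge\tr(V^TZV)$ to show that $VV^T$ is optimal, without
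treating the equality case.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:validity}}

\begin{proof}
Otherwise Theorem~\ref{thm:rank} gives
$VWV^T=(V+S_1)\widetilde{W}V^T$ with
$\widetilde{W}^2=\widetilde{W}$ and $V^TS_1=0$. Multiplying by $V^T$
on the left and by $V$ on the right, we find $W=\widetilde{W}$,
contrary to $W^2\ne W$. \qed
\end{proof}

\section{Conclusions}

Both solution sets of noiseless LatLRR come from the identity
\eqref{eq:key}: one is the equality case of a dimension count, and the
other is the equality case of a trace bound. The counterexample
of~\cite{ZLZ} follows for every $X\ne0$. Indeed, for $0<t<1$ the pair
$(tVV^T,(1-t)UU^T)$ solves the heuristic LatLRR, while its ranks add
up to $2r$, twice the minimum.

The known solutions of LRR also follow, as consequences of the
argument rather than inputs to it. Since $(VV^T,0)$ solves both LatLRR
problems, the solutions of LRR correspond to those of LatLRR with
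$L=0$, and then \eqref{eq:key} forces $W=I$. This leaves
$Z=(V+S_1)V^T$ with $V^TS_1=0$ for rank, and only $Z=VV^T$ for nuclear
norm.

\end{document}
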